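# Learning Stable Queries: A Direct Proof

Claude

*Autonomous unpublished manuscript*

Query induction infers a node-selecting query on XML trees from annotated examples. Schema-guided pruning first shortens the examples, replacing subtrees without selected nodes by states of the schema. The main theorem of the defense slides [Champavère, 2010] says that the state-merging algorithm tRPNI learns the queries that are stable under such a pruning, in polynomial time and from polynomially many examples.

### Earlier Work

- RPNI learns automata from positive and negative examples [Oncina & García, 1992].
- tRPNI adapts it to completely annotated trees [Carme et al., 2007].
- The proof sketched in [Champavère, 2010] reduces to that result, builds a characteristic set by completion, and relates the two learners by a bisimulation.
- The journal version also builds on the classical learner for tree automata [Niehren et al., 2013].

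### Contributions

- **A direct proof.** We run one procedure on the set of *all* examples. The polynomially many examples that it retrieves form a characteristic set. No earlier learnability theorem, reduction or bisimulation is used, and the pruning need not be regular.
- **A necessary correction.** Read literally, the theorem on the slides is false: pruned examples alone do not allow any learner to identify the query (Proposition 1). I prove it, for every deterministic schema and every pruning, when merges are also checked against the annotated documents that were pruned. Without that check, the same proof gives correctness on the nodes kept in non-null examples.
- **An explicit merging order.** The slides leave the order unspecified. Mine is computed from the sample, and this computation does most of the work. The customary order by size can require exponentially many examples (Proposition 2).

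These corrections concern the statement on the slides. I have not checked the full texts of the thesis and the journal article, and I claim no error in them.

The ingredients are classical:

- Representing states by distinguishable inputs follows [Angluin, 1987; Sakakibara, 1990].
- Tracing a counterexample to one faulty rule follows [Shapiro, 1983; Ishizaka, 1988; Rivest & Schapire, 1993].
- Recording a learner's run as a sample follows [Goldman & Mathias, 1996].
- Stopping at a harmless superset of the target is used in verification [Chen et al., 2017].

### Outline

1. Trees, Schemas and Queries
2. Tree Automata
3. Schema-Guided Pruning
4. Stable Queries
5. Learnability Results
6. Counterexamples

## 1. Trees, Schemas and Queries

Trees are finite, ordered and unranked. We identify $a(t_1,\dots,t_n)$ with its Curryfied term $(\cdots(a@t_1)\cdots)@t_n$. *Subterms* and *contexts* (terms with one hole) refer to this encoding. For a finite set $S$ of trees, $\|S\|$ is the total number of symbols in its terms.

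A schema $D$ defines a set $L(D)$ of valid trees over a finite alphabet $\Sigma$. A query $Q$ maps each valid tree $t$ to a set $Q(t)$ of its nodes. The annotated tree $t*Q(t)$ marks these nodes with 1 and the others with 0. The set of annotated documents is
$$K_Q=\{t*Q(t)\mid t\in L(D)\}.$$

## 2. Tree Automata

A stepwise automaton has final states and rules $a\to p$ and $p_1@p_2\to p$. It is *deterministic* if no two rules have the same left-hand side. We then write $A(t)$ for the state that $A$ reaches on $t$, if there is one. The schema $D$ is a deterministic automaton whose states, all accessible, form the set $\Gamma$.

We use two elementary facts.

- **Few classes.** Write $u\equiv_X v$ if $c[u]\in X\Leftrightarrow c[v]\in X$ for all contexts $c$. If a deterministic automaton with $n$ states recognizes $X$, then $\equiv_X$ has at most $n+1$ classes. Indeed, terms reaching the same state are equivalent, and so are terms reaching none.
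- **Emptiness.** Marking accessible states decides emptiness in polynomial time, even with nondeterminism and $\epsilon$-rules. If the language is nonempty, recording the first rule that marks each state gives an accepting run, stored as a directed acyclic graph (DAG).

## 3. Schema-Guided Pruning

Let $\Delta=(\Sigma\times\{0,1\})\cup\Gamma$. Consider a tree $s$ over $\Delta$ whose $\Gamma$-labels occur only at leaves.

- A *completion* of $s$ is a valid tree obtained by erasing the marks and replacing each leaf $q\in\Gamma$ by some tree $u$ with $D(u)=q$.
- We call $s$ a *pruned tree* if it has a completion. Since $D$ is deterministic, all such replacements then give valid trees.
- The nodes of $s$ labeled in $\Sigma\times\{0,1\}$ are *kept*. They are also nodes of every completion.
- The tree $s$ is *non-null* if some node is marked 1.

Two pruned trees *conflict* if they have a common completion in which some node is marked 0 by one and 1 by the other.

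A *$D$-pruning* $P$ takes an annotated valid tree and replaces some disjoint subtrees containing no 1 by their $D$-states. For a set $E$ of annotated trees, $P^+(E)$ denotes the set of non-null trees in $P(E)$. The pruned examples of $Q$ form the language $L_Q=P^+(K_Q)$.

## 4. Stable Queries

**Definition.** A query $Q$ is *$P$-stable* if no tree of $P(K_Q)$ conflicts with a tree of $K_Q$.

In other words, the marks that survive pruning are correct in every completion. This restates the definition in [Champavère, 2010].

## 5. Learnability Results

### Automata on Pruned Trees

**Definition.** Let $Y$ be a set of pruned trees. A language $X$ is *admissible for $Y$* if it consists of non-null pruned trees, none of which conflicts with a tree of $X\cup Y$. A *$D$-NSTT* is an automaton whose language is admissible for $\emptyset$, that is, non-null and $D$-functional.

Admissibility passes to subsets of $X$ and of $Y$.

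A $D$-NSTT *defines* the query that selects a node of $t$ when some accepted tree with completion $t$ marks it with 1. Two $D$-NSTTs are *equivalent* if they define the same query. A $D$-NSTT *represents* the $P$-stable query $Q$ if it recognizes $L_Q$.

**Lemma 1.** *Let $Q$ be $P$-stable. Then $L_Q$ is admissible for $K_Q$. Moreover, every automaton whose language contains $L_Q$ and is admissible for $K_Q$ defines $Q$.*

*Proof.* Two trees of $L_Q$ with a common completion $t$ both agree with $t*Q(t)$, hence with each other. Together with stability, this gives the first claim.

For the second, a node in $Q(t)$ is selected because $P(t*Q(t))$ is accepted. Selecting any other node of $t$ would create a conflict with $t*Q(t)$. ∎

The next lemma is the usual product test for functionality, with witnesses.

**Lemma 2.** *Given an automaton $H$, the following take polynomial time, with trees returned as DAGs.*

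1. *Decide whether $H$ is a $D$-NSTT. If not, return an accepted tree that is not a non-null pruned tree, or two accepted trees that conflict.*
2. *If $H$ is a $D$-NSTT and $y$ is a pruned tree, return an accepted tree that conflicts with $y$, or report that there is none.*

*Proof.* A deterministic automaton recognizes the non-null pruned trees. It runs $D$, ignoring marks and reading the constant $q\in\Gamma$ as state $q$. One flag records a mark 1, and another forbids a $\Gamma$-constant as left argument of $@$. Intersect its complement with $H$ and test emptiness.

Now suppose that $H$ accepts only pruned trees. Add a disjoint copy of $D$, without final states, reading letters $(a,*)$. Replace each rule $q\to p$ of $H$ with $q\in\Gamma$ by an $\epsilon$-rule from the copy of $q$ to $p$. The resulting automaton $\widehat H$ accepts the completions of trees in $L(H)$, with their marks on kept nodes and $*$ elsewhere.

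Let $H'$ be $H$ for item 1, and an automaton for $\{y\}$ for item 2. Run $\widehat H$ and $\widehat{H'}$ in parallel over $\Sigma\times\{0,1,*\}^2$, requiring a letter with one mark 0 and one mark 1. This product is nonempty exactly when there is a conflict. Cutting each component of an accepting run at its $\epsilon$-rules gives the conflicting trees. ∎

I count the existence of a completion as part of the $D$-NSTT test. To omit this requirement, check only the two flags in the first step and add $D$ as a third factor of the product. The proof of the theorem is unaffected.

### Learning Algorithm

The input is a pair of finite sets $(S,E)$ with $S$ admissible for $E$. The automaton $\mathrm{init}(S)$ has one state for each subterm of $S$ and recognizes $S$.

A *deterministic merge* identifies two states, then repeatedly identifies the targets of rules with equal left-hand sides. A merged state is final if one of its members is. Merging can only enlarge the language.

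```
tRPNI(S, E)
  B := init(S)
  for each pair of states, in the order given below
      B' := deterministic merge of that pair in B
      if L(B') is admissible for E then B := B'
  return B
```

With $E=\emptyset$ this is the loop of [Champavère, 2010]. The order comes from an auxiliary automaton, the *guide*. We define it for any regular $X$ admissible for $Y$, finite or not. Fix an enumeration of all trees, to which "first" refers in step 1.

**The guide for $(X,Y)$.** Maintain a list $r_1,\dots,r_k$ of terms, initially one fixed constant. An *extension* is a constant of $\Delta$ or a term $r_i@r_j$. Each extension $e$ has a counter $h(e)\in\{1,\dots,k\}$, which starts at 1.

These data define a complete deterministic automaton $H$ with states $1,\dots,k$ and rules
$$a\to h(a),\qquad i@j\to h(r_i@r_j).$$
State $i$ is final when $r_i\in X$. Repeat the following round.

1. **Find a tree $t$ on which $H$ and $X$ disagree.**
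   - If $H$ rejects a tree of $X$, take the first one.
   - Otherwise, if $H$ is not a $D$-NSTT, take a witness from Lemma 2(1) that is outside $X$, preferring the first.
   - Otherwise, find the first $y\in Y$ that conflicts with an accepted tree, and take the witness from Lemma 2(2). If there is no such $y$, stop and return $H$.

   In the last two cases, a witness lies outside $X$ because $X$ is admissible for $Y$.

2. **Find a faulty rule.** Evaluate the term $t$ in postorder, each step replacing an occurrence of an extension $e$ by $r_{h(e)}$. This gives a chain
$$t=t_0,\ t_1,\ \dots,\ t_\ell=r_{H(t)}.$$
Since $H$ accepts $t$ if and only if $t_\ell\in X$, exactly one end of the chain is in $X$. Walk from the other end to the first member of $X$. The last step crossed links some $c[e]$ and $c[r_{h(e)}]$, so $e\not\equiv_X r_{h(e)}$.

3. **Advance that rule.** Increase $h(e)$ by one. If it becomes $k+1$, append $e$ to the list.

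**The order.** Compute the guide $H$ for $(S,E)$. First offer the pairs of states whose subterms have equal values under $H$. Then go through the pairs $i<j$ of values taken by subterms of $S$, lexicographically, and offer the current states that contain them.

### Main Result

**Theorem.** *Let $D$ be a deterministic schema and $P$ a $D$-pruning.*

1. *On every input $(S,E)$, tRPNI returns a deterministic $D$-NSTT whose language contains $S$ and is admissible for $E$. It runs in time polynomial in $\|S\|+\|E\|+|\Sigma|+|D|$.*

*Let $A$ be a deterministic $D$-NSTT with $n$ states that represents a $P$-stable query $Q$, and put $N=n+1$.*

2. *There is a set $CS\subseteq K_Q$ of cardinality $O(N^3+N|\Delta|)$ such that, for every finite $E$ with $CS\subseteq E\subseteq K_Q$, the automaton $\mathrm{tRPNI}(P^+(E),E)$ is equivalent to $A$.*
3. *There is a set $CS'\subseteq L_Q$ within the same bound such that, for every finite $S$ with $CS'\subseteq S\subseteq L_Q$, the $D$-NSTT $\mathrm{tRPNI}(S,\emptyset)$ accepts all of $L_Q$. Hence, whenever $Q(t)\neq\emptyset$, it selects all of $Q(t)$ and no other node kept in $P(t*Q(t))$.*

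### Proof

**The guide needs few rounds.** Suppose that $\equiv_X$ has at most $N$ classes. Steps 2 and 3 maintain the invariant
$$e\not\equiv_X r_i\quad\text{for all } i<h(e).$$
A term is therefore appended only when it is inequivalent to all earlier ones, so $k\le N$. There are at most $M=N^2+|\Delta|$ counters, each at most $N$, and every round but the last increases one of them. So there are at most $NM$ rounds. By the stopping condition, $L(H)$ contains $X$ and is admissible for $Y$.

**The merges follow the guide.** Let $H_X$ consist of the states and rules used by $H$ on trees of $X$, with final states $\{H(t)\mid t\in X\}$. Try the pairs of its states in lexicographic order, keeping each deterministic merge whose language is admissible for $Y$. Call the result $B(X,Y)$. Since $X\subseteq L(H_X)\subseteq L(H)$,
$$L(B(X,Y))\text{ contains }X\text{ and is admissible for }Y.\tag{1}$$

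On a finite input $(S,E)$, tRPNI returns $B(S,E)$. Indeed, having equal $H$-values is a congruence, so the first group of merges only identifies subterms with equal values. Each automaton in this phase maps into $H$, preserving rules and final states. Its language is thus contained in $L(H)$, and the test succeeds. The phase ends with $H_S$, and the remaining merges are those defining $B(S,E)$.

**Running time.** For $X=S$ we may take $N=\|S\|+1$, so there are polynomially many rounds and merge attempts. Store terms as DAGs. Step 1 and the merge tests are polynomial by Lemma 2.

In step 2, if $t\in S$ then $\ell\le\|S\|$. Otherwise the chain may be exponentially long. However, $t_i$ still contains the $\ell-i$ unevaluated symbols of $t$, so it can lie in $S$ only if $\ell-i\le\|S\|$. It therefore suffices to compute the last $\|S\|+1$ steps, by unfolding the DAG of $t$ from its root in reverse postorder. Together with (1), this proves item 1.

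**The characteristic set.** The construction of $B(X,Y)$ is deterministic. It consults $X$ and $Y$ only through *searches* of the form: return the first member with a given property, in a given order, or answer "none". A membership test is such a search, and so is the whole walk in step 2.

Each round uses at most four searches, including the test of whether a new state is final. Finding $H_X$ uses one search per rule and one per state, and the final merges use at most $N^2$. The total is $O(NM)$.

Let $S_0\subseteq X$ and $E_0\subseteq Y$ be the sets of trees returned by these searches. Suppose that
$$S_0\subseteq S\subseteq X,\qquad E_0\subseteq E\subseteq Y.$$
A first member remains first in any subset that contains it, and "none" remains "none". By induction, the constructions on $(S,E)$ and on $(X,Y)$ make the same searches and receive the same answers. Thus
$$B(S,E)=B(X,Y).\tag{2}$$

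For item 2, take $X=L(A)=L_Q$ and $Y=K_Q$, as Lemma 1 permits. Let $CS$ consist of $E_0$ and one $P$-preimage in $K_Q$ of each tree of $S_0$. By (1), (2) and Lemma 1, the output defines $Q$. So does $A$, again by Lemma 1.

For item 3, take $X=L_Q$, $Y=\emptyset$ and $CS'=S_0$. By (1) and (2), the output accepts $L_Q$. The last assertion follows because no accepted tree conflicts with the accepted tree $P(t*Q(t))$. ∎

### Schema-Consistent Queries

**Corollary.** *Queries represented by deterministic NSTTs that accept only annotations of $D$-valid trees are learnable from completely annotated examples, within the same bounds.*

*Proof.* Take the identity for $P$, under which every query is stable. The output has no rules for $\Gamma$-constants, since $\mathrm{init}(S)$ has none. Every tree it accepts has a completion, and is therefore an annotated valid tree. ∎

## 6. Counterexamples

This section justifies the formulation of the theorem and is not needed for its proof.

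Fix $\Sigma=\{f,a,b\}$. Let $D$ accept all trees, reaching $q_a$ on the leaf $a$, $q_b$ on the leaf $b$, and $\top$ on every other tree. Let $P$ be path-only pruning, which keeps the selected nodes and their ancestors.

### Pruned Examples Alone

**Proposition 1.** *No learner identifies every $P$-stable query $Q$ with regular $L_Q$ from finite characteristic subsets of $L_Q$.*

*Proof.* We adapt the argument of [Gold, 1967]. For $k\in\mathbb N\cup\{\infty\}$, let $Q_k$ select the root and all $f$-leaves of depth at most $k$. These queries are distinct, and their languages $L_k=L_{Q_k}$ are regular. They are stable, since completion preserves the label, depth and number of children of a kept node.

We have $L_k\subseteq L_\infty$. To see this, complete a tree of $L_k$ using $a(a)$ for each $\top$. Annotating by $Q_\infty$ and pruning gives the same tree back.

Suppose that each $Q_k$ has a characteristic set $C_k$. Since $C_\infty$ is finite, it is contained in $L_k$ for some finite $k$. Then $C_\infty\cup C_k$ is a sample for both $Q_k$ and $Q_\infty$, and it contains both characteristic sets. The learner would have to return both queries. ∎

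### Merging by Size

An order is *size-first* if, for every $\ell$, it exhausts the pairs of states that both contain terms with at most $\ell$ leaves before offering any other pair. Ties may be broken arbitrarily.

**Proposition 2.** *For each $k=2^m\ge2$, some $P$-stable query is represented with $O(k^3)$ states but needs $2^{\Omega(k)}$ examples in item 2 of the theorem under any size-first order.*

*Proof.* Write $f(y)$ for a root $f$ whose children are leaves spelling $y\in\{a,b\}^*$. Index the positions of a word $w\in\{a,b\}^k$ by $\{a,b\}^m$.

The query $Q$ selects nodes only in trees $f(xwz)$ with $|x|=|z|=m$, $|w|=k$ and $w_z=a$. There it selects the root, and both leaves $x_p,z_p$ whenever their labels differ. It is stable, because a non-null example has only one completion and a null one keeps no node.

Read the pruned examples as words: $F=(f,1)$ followed by *letters* from $q_a,q_b,(a,1),(b,1)$. The annotated block $x$ determines the annotated block $z$. Remembering it and the current position recognizes $L_Q$ with $O(k^3)$ states.

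Call a subterm of $L_Q$ *short* if it has at most $m+1$ leaves. The short terms are the four letters and $O(k^2)$ prefixes. Write $u\sim v$ if $u=v$, or if $u,v$ are prefixes differing only by exchanges of $q_a$ and $q_b$ within block $x$. These exchanges leave all marks correct, and $\sim$ is a congruence on the subterms of $L_Q$. So any sequence of merges within $\sim$ passes the test.

For short $u\not\sim v$, replacing one by the other in a suitable example produces a wrong mark:

- If they are prefixes of different lengths, or a letter and a prefix, the replacement destroys the form $f(xwz)$. In the second case, replace the letter by the prefix.
- If they are letters, replace a pruned letter of $w$ by a marked one, or $q_a$ at $w_z$ by $q_b$, or $(a,1)$ in $x$ by $(b,1)$.
- If they are prefixes of equal length, they differ at a position $p$ where, say, $v_p$ is marked. If the underlying labels at $p$ agree, replacing $u$ by $v$ marks $x_p$ wrongly. Otherwise, replacing $v$ by $u$ leaves $z_p$ wrongly marked.

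Take a characteristic set. For each such pair, add the source of the example and an annotated document exposing the wrong mark. Also add an example containing each short term. This adds $O(k^4)$ documents.

On the enlarged sample, a size-first order begins by merging exactly the $\sim$-equivalent short terms. Write $\bar y$ for the word $y$ with every letter pruned. The output $B$ therefore reaches one state on all prefixes $F\bar x$.

Since $B$ defines $Q$ and reads only $F$ and the four letters, it accepts $F\bar z\bar w\bar z$ exactly when $w_z=a$. Hence it accepts $Fq_a^m\bar w\bar z$ exactly when $w_z=a$. The $2^k-1$ prefixes $Fq_a^m\bar w$ with $w\ne b^k$ must then reach distinct states. Each example contributes only $O(k)$ states, so the characteristic set has at least $\Omega(2^k/k)-O(k^4)$ members. ∎

### Size of the Representation

In the theorem, "represents" cannot be weakened to "defines". Consider the stable query that selects only the root of each $f(a^mwz)$ with $w_z=a$. A deterministic $D$-NSTT with $O(k^2)$ states defines it, by spelling $z$ in the first block with the symbols $q_a$ and $(a,0)$. The $P$-pruned examples never contain $(a,0)$. By the count above, any automaton that is merged from them and defines this query has at least $2^k-1$ states.

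## Summary

- One counter invariant bounds both the running time and the number of examples.
- The characteristic set is the record of one run on all examples.
- Stability is used only in Lemma 1.
- In general, exact identification needs more than the pruned examples, and the polynomial bound needs an order other than size-first.

## Perspectives

- For which prunings do pruned examples alone suffice for exact identification?
- For which prunings does a size-first order have polynomial characteristic sets?
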